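# Causal inference without nuisance estimation under unobserved confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniformly valid inference on a causal effect usually requires accurate estimates of an outcome regression and a propensity score. In the probit sensitivity model of Moosavi, Gorbach and de Luna (2024), the available intervals also require the confounding correlation $\rho$ to vanish. We ask what remains possible in this model when the nuisance functions are arbitrary bounded functions, so that neither can be estimated. Without unobserved confounding, uniformly consistent estimation is then impossible. With it, all covariates can be discarded except one binary variable associated with treatment. For $\rho$ bounded away from zero and an unknown error law, the minimax rate for a mean potential outcome is $n^{-1/8+o(1)}$ under finite variance and $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$ under sub-Gaussian tails. We also find the exact exponents when $\rho$ tends to zero, and show that the threshold for uniform consistency is $\rho^2\asymp\log\log n/\log n$. The rates are attained by intervals that are valid in finite samples and need no prior range for $\rho$.

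## 1. Introduction

Adjusting for many confounders requires some structure. Even when all confounders are observed, a mean potential outcome has no uniformly consistent estimator if the outcome regression and the propensity score are unrestricted (Robins and Ritov, 1997). Existing theory therefore assumes smoothness (Robins et al., 2008) or convergence rates for nuisance estimators (Farrell, 2015).

Moosavi et al. (2024) extend the second approach to unobserved confounding, described by a correlation $\rho$ between the outcome error and a probit treatment error. Their intervals are valid when the nuisance estimators converge fast enough, a range for $\rho$ is supplied, and $\rho\to0$. They conclude that the last condition is needed unless the propensity score can be estimated at the root-$n$ rate.

In this paper, we keep their model and ask how much confounding is needed to dispense with nuisance estimation altogether. The question arises because confounding leaves a trace in the Laplace transform of the treated outcomes, in the form of a normal distribution function. We show that this trace survives averaging over the covariates and that bounded covariate effects cannot imitate it. We then determine the minimax rate. The upper bounds use a single binary covariate. The lower bounds apply to procedures that use all the covariates.

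This work relates to two literatures. The first weakens rate conditions through higher-order orthogonality (Mackey, Syrgkanis and Zadik, 2018). Arbitrarily high orders are available for partially linear models with independent non-Gaussian treatment noise (Jin, Mackey and Syrgkanis, 2025) and for conditional likelihood models (Bonhomme, Jochmans and Weidner, 2026). Their root-$n$ results still require nuisance estimators with polynomial rates.

The second concerns selection models (Heckman, 1979; Copas and Li, 1997) without an instrument. Closest to us are Miao, Ding and Geng (2016), who identify normal and finite mixture models under probit missingness, and D'Haultfoeuille and Maurel (2013), who use the tail of the outcome. Pan and Zhang (2024) and Kim and Lee (2025) rely on a linear outcome equation, and Song (2026) gives minimax rates for slopes under weak Gaussian selection. To our knowledge, no earlier result gives identification after the confounders have been averaged out with an unknown error law, or rates with unrestricted nuisance functions.

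Section 2 states the model and the results. Section 3 illustrates the role of the assumptions, and Section 4 concludes. Proofs are in the Appendix.

## 2. Theory and method

We observe $n$ independent copies of $(X,T,Y)$, where $T$ is a binary treatment and $Y=TY(1)+(1-T)Y(0)$. The target is $\tau=E(Y(1))$; see Section 5.6 for other parameters. The covariate $X$ takes values in a standard Borel space, which may change with $n$. Let $S=S(X)\in\{0,1\}$ be a known function, such as one binary covariate. Write $\phi$ and $\Phi$ for the standard normal density and distribution function, extended to entire functions.

The first assumption is Assumption 3 of Moosavi et al. (2024), which follows Genbäck and de Luna (2019).

**Assumption 1.** We have
$$Y(1)=f(X)+\xi,\qquad T=I(g(X)+\eta>0),\qquad \xi=\theta\eta+\epsilon,$$
where $X,\eta,\epsilon$ are independent, $\eta\sim\mathcal N(0,1)$ and $E(\epsilon)=0$. Thus $\theta=\rho\sigma$, where $\sigma^2=\operatorname{var}(\xi)$ and $\rho=\operatorname{corr}(\xi,\eta)$.

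**Assumption 2.** The functions $f,g$ are measurable, and $|f|,|g|,\sigma\le B$ for a given $B\ge1$.

The bound on $g$ is strict overlap. Let $\mathcal P_1$ be the set of data generating processes satisfying Assumptions 1 and 2. Let $\mathcal P_0$ be the subset on which $E\exp(\xi^2/B^2)\le2$. For $\nu\in\{0,1\}$ and $0<t\le1$, let $\mathcal P_\nu(t)\subset\mathcal P_\nu$ be defined by the following condition.

**Assumption 3.** $|\rho\sigma|\ge t$ and $|\operatorname{cov}(S,T)|\ge1/B$.

No exclusion restriction is imposed: $S$ may enter $f$ and may depend on the other covariates in any way.

The method compares moments and characteristic functions of the treated outcomes in the two strata. Put
$$\mu_{sj}=E\{I(S=s)TY^j\},\qquad G_s(z)=E\{I(S=s)Te^{zY}\}.$$
A tilde marks quantities belonging to a second process $\tilde P$. With $j_1=1$ and $j_0=\infty$, define
$$d_\nu(P,\tilde P)^2=(ES-\tilde ES)^2+\sum_{s=0}^1\left\{\frac12\int_{-1}^1|G_s(iy)-\tilde G_s(iy)|^2dy+\sum_{j=0}^{j_\nu}\frac{(\mu_{sj}-\tilde\mu_{sj})^2}{(2B^2)^j\,j!}\right\}.$$
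This pseudometric involves only the law of $(S,T,TY)$.

**Theorem 1.** There is a constant $C$, depending only on $B$, such that for all $P\in\mathcal P_\nu(t)$, all $\tilde P\in\mathcal P_\nu$ and all integers $k\ge2$,
$$|\tau-\tilde\tau|\le C^k\left\{\Big(\frac{k^{\nu/2}}t\Big)^{3k}d_\nu(P,\tilde P)+\Big(\frac{t^{-2}+\log^2k}k\Big)^{k/2}\right\}.\tag{1}$$

Letting $k\to\infty$ shows that the law of $(S,T,TY)$ identifies $\tau$. Only $P$ has to satisfy Assumption 3, so the competing process may be unconfounded or confounded in the opposite direction.

Let $\mathbb P_n$ be the empirical law. Fix a $d_\nu$-dense sequence in $\mathcal P_\nu$. Let $\hat P$ be its first member whose distance to $\mathbb P_n$ is within $1/n$ of the infimum, and set $\hat\tau=\tau(\hat P)$. For fixed $\alpha\in(0,1/4)$, let $I_n$ be the convex hull of
$$\{\tilde\tau:\ \tilde P\in\mathcal P_\nu,\ d_\nu(\mathbb P_n,\tilde P)^2<7/(\alpha n)\}.$$
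Neither construction uses $t$, $k$ or $\rho$.

**Corollary 1.** For every $n$ and every $P\in\mathcal P_\nu$, we have $\operatorname{pr}_P(\tau\in I_n)\ge1-\alpha$. On $\mathcal P_\nu(t)$, both $E|\hat\tau-\tau|$ and the expected length of $I_n$ are at most
$$\inf_{k\ge2}\ C^k\left\{n^{-1/2}\Big(\frac{k^{\nu/2}}t\Big)^{3k}+\Big(\frac{t^{-2}+\log^2k}k\Big)^{k/2}\right\},\tag{2}$$
where $C$ depends only on $B$ and $\alpha$.

**Proof.** Summing variances gives $nE\,d_\nu(\mathbb P_n,P)^2\le1/4+1+2e<7$. Coverage follows from Markov's inequality, and (2) follows from (1) and the triangle inequality. ∎

To describe the best possible performance, define
$$\mathcal R_\nu(n,t)=\inf_{\check\tau}\sup_{P\in\mathcal P_\nu(t)}E_P|\check\tau-\tau|,\qquad \ell_n=\frac{\log n}{\log\log n},$$
where $\check\tau$ ranges over all estimators based on the full data. In Theorems 2–4, $B$ is fixed and exceeds an absolute constant, and both level sets of $S(\cdot)$ are infinite. These two conditions are needed only for the lower bounds.

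**Theorem 2.** Let $t_n=(\log n)^{-a+o(1)}$ with $0\le a<1/2$. Then
$$\mathcal R_1(n,t_n)=n^{-\frac{1-2a}{8+8a}+o(1)},\qquad \mathcal R_0(n,t_n)=n^{-\frac{1-2a}{2+8a}+o(1)}.$$

For fixed $t$, the exponents are $1/8$ and $1/2$. The next theorem quantifies the gap to the root-$n$ rate in the second case.

**Theorem 3.** For fixed $t$, there are $c,C>0$ such that, for large $n$,
$$n^{-1/2}e^{c\ell_n}\le\mathcal R_0(n,t)\le n^{-1/2}e^{C\ell_n}.$$

The last theorem locates the amount of confounding at which estimation becomes possible.

**Theorem 4.** There are $c,C>0$ such that, for both values of $\nu$ and large $n$:

a. if $t^2\le c/\ell_n$, then $\mathcal R_\nu(n,t)\ge c$;

b. if $t^2\ge C/\ell_n$, then $\mathcal R_\nu(n,t)\le e^{-c\ell_n}$.

The upper bounds in Theorems 2–4 hold for the risk of $\hat\tau$ and the expected length of $I_n$. The lower bounds hold even if $\theta=t$ is known. They also apply to the maximal expected length of any interval with coverage $1-\alpha$ on $\mathcal P_\nu(t)$. In the lower bound constructions $\sigma$ is bounded above and below, so $t$ can be read as the order of $|\rho|$.

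In outline, the exponents arise as follows. Comparing the two strata eliminates the error law and leaves a function $U\Phi^2+V\Phi\phi+W\phi^2$, where $U,V,W$ are close to polynomials. Three polynomials of degree $k$ can cancel about $3k$ Taylor coefficients of this function, which gives the lower bounds. They cannot cancel more than $3k+5$, even approximately, which gives the upper bounds.

## 3. Examples

**Omitted confounders.** Since $\hat\tau$ and $I_n$ use only $S$, the other components of $X$ need not be recorded. Corollary 1 therefore allows any number of further unmeasured confounders, with arbitrary interactions, provided that $f$ and $g$ remain bounded.

**The association of $S$ with treatment is needed.** Take $g=0$ and $Y(1)=\pm t(\eta-|\eta'|)$, where $\eta'$ is an independent standard normal variable. Both signs satisfy Assumptions 1 and 2 with $|\theta|=t$. Given $T=1$, both give $Y$ the symmetric law of $t(|\eta|-|\eta'|)$. The observed laws coincide, but $\tau=\mp t\sqrt{2/\pi}$.

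**Boundedness cannot be replaced by Gaussian tails.** Let $X=(X_1,X_2)$, where $X_2$ is an independent standard normal variable and $S$ is a function of $X_1$. Take $f=f_0(X_1)-\theta X_2$ and $g=\sqrt2\,g_0(X_1)+X_2$. Because $\eta-X_2$ and $\eta+X_2$ are independent, $(S,T,Y(1))$ has the same law as in a model with $\rho=0$ and nuisance functions $f_0,g_0$. In that model, adjusting for $S$ alone does not identify $\tau$.

## 4. Discussion

Within the probit sensitivity model, unobserved confounding removes the curse of dimensionality. With unrestricted bounded nuisance functions, the difficult region is a shrinking neighbourhood of $\rho=0$.

This also bears on the interpretation of the model. For $\rho\ne0$, Assumption 1 is strong enough to replace covariate adjustment almost entirely. Normality of $\eta$ and independence of $\epsilon$ should thus be treated as identifying assumptions, and not only as a convenient scale for sensitivity analysis.

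The results concern statistical limits. The procedures require $B$, the tail class and an infinite-dimensional optimization. The constants are large, and we make no claim about performance at moderate sample sizes.

## 5. Appendix

Constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $B$ in Section 5.2 and are absolute elsewhere. We write $x\preceq y$ for $x\le C^ky$. For $F(u)=\sum c_ju^j$, put
$$\|F\|_m=\sum_{j\le m}|c_j|k^{j/2},\qquad \|F\|=\|F\|_\infty.$$
For vectors, norms and moduli are summed over components. These seminorms are submultiplicative, and
$$\max_{|u|\le\sqrt k}|F|\le\|F\|\le2\max_{|u|\le2\sqrt k}|F|.$$
We have $|\Phi(u)|,|\phi(u)|\le e^{|u|^2}$, and $\|\Phi\|,\|\phi\|,\|1/\phi\|\preceq1$. For a polynomial $p=c\prod_i(u-u_i)$, Jensen's formula gives
$$\|p\|\le|c|\prod_i(\sqrt k+|u_i|)\le2^{\deg p}\|p\|.\tag{3}$$
Hence $\|p\|\|q\|\preceq\|pq\|$ for polynomials of degree $O(k)$. For $v=(U,V,W)$, write
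$$F_v=U\Phi^2+V\Phi\phi+W\phi^2.$$

Three ideas are borrowed. Lemma 2 and its use in Section 5.4 adapt the Wronskian method of Siegel and Shidlovskii (see Shidlovskii, 1989). Eliminating an unknown error law through the growth of Laplace transforms is in the spirit of Gassiat, Le Corff and Lehéricy (2022). The lower bounds use random nuisance functions as in Robins and Ritov (1997) and moment matching as in Wu and Yang (2020).

### 5.1 Three lemmas

**Lemma 1.** For polynomials $p,q$ of degree at most $3k$, let $\Gamma(p,q)=p^2+pq'-p'q-upq$. Then $\|p\|^2\preceq\|\Gamma(p,q)\|$.

**Proof.** Let $p\ne0$ have roots $u_i$. Averaging the logarithm over $y\in[0,\sqrt k]$ gives a $y$ with
$$\prod_i\Big(1+\frac{\sqrt k}{|y-\operatorname{Im}u_i|}\Big)\preceq1.$$
On the line $u=x+iy$,
$$\frac{\sqrt k+|u_i|}{|u-u_i|}\le\Big(2+\frac{|x|}{\sqrt k}\Big)\Big(1+\frac{\sqrt k}{|y-\operatorname{Im}u_i|}\Big).$$
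By (3), $\|p\|/|p(u)|\preceq(2+|x|/\sqrt k)^{3k}$. Also $|\Gamma(u)|\le\|\Gamma\|(2+|x|/\sqrt k)^{7k}$ and $|\phi(u)|\le e^{k/2}\phi(x)$. Since $(\Phi+\phi q/p)'=\phi\Gamma/p^2$, integration along the line yields
$$1=\int\frac{\phi\Gamma}{p^2}\,du\preceq\frac{\|\Gamma\|}{\|p\|^2}\int\Big(2+\frac{|x|}{\sqrt k}\Big)^{13k}\phi(x)\,dx\preceq\frac{\|\Gamma\|}{\|p\|^2}.\qquad∎$$

**Lemma 2.** If $v$ is a triple of polynomials of degree at most $l\le k$, then $\|v\|\preceq\|F_v\|_{3l+5}$.

**Proof.** Write $F=F_v$, $\omega=\|F\|_{3l+5}$ and $[h_1,h_2]=h_1h_2'-h_1'h_2$. We first bound $U$, which we may assume is nonzero. With $F_1=2U\Phi+V\phi$, differentiation gives
$$[U,F_1]=\phi p,\qquad [U,F]=\phi(p\Phi+q\phi),$$
where $p=\Gamma(2U,V)/2$ and $q=UV+[U,W]-2uUW$. Both polynomials have degree at most $\deg U+l+1$.

The entire function $r=[U',F_1']/\phi$ satisfies $Ur=(p'-up)U'-pU''$. It is therefore a polynomial, and $\|r\|\preceq\|p\|$ by (3). Computing $[[U,F_1],[U,F]]$ in two ways gives
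$$\Gamma(p,q)=U\Delta,\qquad \Delta=\phi^{-2}\{pF''-(p'-up)F'+rF\}.$$
Thus $\Delta$ is entire and rational, and is a polynomial of degree at most $3l+3$. Consequently $\|\Delta\|=\|\Delta\|_{3l+3}\preceq\|p\|\omega$.

Lemma 1 gives $\|U\|^2\preceq\|p\|$, so $p\neq0$. It also gives $\|p\|^2\preceq\|U\|\|p\|\omega$. Together these imply $\|U\|\preceq\omega$.

Next, $F_2=V\Phi+W\phi=(F-U\Phi^2)/\phi$ satisfies $\|F_2\|_{3l+5}\preceq\omega$. The polynomial $\Gamma(V,W)=[V,F_2]/\phi$ has degree at most $2l+1$, so Lemma 1 gives $\|V\|^2\preceq\|V\|\omega$. Finally, $W=(F_2-V\Phi)/\phi$ gives $\|W\|=\|W\|_l\preceq\omega$. ∎

Let $\mathbb D_r=\{u:|u-r|\le r/4\}$. On this disc, $r^2/2\le\operatorname{Re}u^2\le25r^2/16$.

**Lemma 3.** Let $h$ and $F$ be entire.

a. If $h(0)\ne0$, and $|h|\le\Lambda$ and $|hF|\le\delta$ on $|u|\le2r$, then $|F|\le\delta\Lambda^2/|h(0)|^3$ on $|u|\le r$.

b. Let $b,r,C_0\ge1$. Suppose that $|h(0)|\ge1/C_0$ and that $|h(u)|\le C_0e^{C_0b|\operatorname{Re}u|}$ for $\operatorname{Re}u\ge-1$. Then $\max_{\mathbb D_r}|h|\ge e^{-Cbr}$, where $C$ depends only on $C_0$.

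**Proof.** (a) On $|u|=2r$ we have $\log|F|\le\log(\delta/\Lambda)+\log(\Lambda/|h|)$. The last term is nonnegative and has mean at most $\log(\Lambda/|h(0)|)$. Apply the Poisson inequality, whose kernel is at most 3 for points with $|u|\le r$.

(b) The function $h_1=he^{-C_0b(u+2)}/C_0$ is bounded by one on the half-plane. The map $w=(u-r)/(u+r+2)$ sends the half-plane to the unit disc, and the preimage of $\{|w|\le1/20\}$ lies in $\mathbb D_r$. Since $\log(1+2/r)/\log20\ge1/(3r)$, the three circles theorem gives $|h_1(0)|\le(\max_{\mathbb D_r}|h_1|)^{1/(3r)}$. The claim follows because $|h_1|\le|h|$. ∎

### 5.2 Proof of Theorem 1

Put $b=1/t$ and $d=d_\nu(P,\tilde P)$, and let $\varepsilon$ be the expression in braces in (1). Since $|\tau-\tilde\tau|\le2B$, we may assume $\varepsilon\le K^{-k}$ for a large $K=K(B)$. The constants below do not depend on $K$, which is chosen last. In particular, $\sqrt k\ge Kb$ and $d\le K^{-k}$.

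Both processes then satisfy $|\operatorname{cov}(S,T)|\ge1/(2B)$. Exchanging them if necessary, we may assume $|\tilde\theta|\le|\theta|$ and $|\theta|\ge t$. Set $\beta=\tilde\theta/\theta$ and $\gamma=1-\beta\in[0,2]$.

Define vectors indexed by $s\in\{0,1\}$:
$$A_s(u)=E\{I(S=s)e^{uf/\theta}\},\qquad H_s(u)=E\{I(S=s)e^{uf/\theta}\Phi(g+u)\},$$
$$\tilde A_s(u)=\tilde E\{I(S=s)e^{u\tilde f/\theta}\},\qquad \tilde H_s(u)=\tilde E\{I(S=s)e^{u\tilde f/\theta}\Phi(\tilde g+\beta u)\}.$$
Let $M(z)=Ee^{z\xi}$. The identity $E\{e^{u\eta}I(\eta>-x)\}=e^{u^2/2}\Phi(x+u)$ gives $G(z)=M(z)H(\theta z)$ and $\tilde G(z)=\tilde M(z)\tilde H(\theta z)$. Hence $D=\det(H,\tilde H)$ satisfies
$$M(z)\tilde M(z)D(\theta z)=\det(G,\tilde G-G)(z).\tag{4}$$
This holds for imaginary $z$, and for all $z$ if $\nu=0$.

Using $\Phi(u+w)=\Phi(u)+\phi(u)\int_0^we^{-ux-x^2/2}dx$ with $w=g$ and $w=\tilde g-\gamma u$, write
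$$H=A\Phi+Q\phi,\qquad \tilde H=\tilde A\Phi+\tilde Q\phi.$$
All these functions are entire, and
$$|A|,|\tilde A|,|Q|\le Ce^{Cb|u|},\qquad |\tilde Q|\le Ce^{C(b|u|+\gamma|u|^2)}.\tag{5}$$
Thus $\|D\|\preceq1$, and $D=F_v$ with
$$U=\det(A,\tilde A),\quad V=\det(A,\tilde Q)+\det(Q,\tilde A),\quad W=\det(Q,\tilde Q).$$

**Step 1.** We show that $\|D\|_m\preceq\varepsilon$ for $m=3k+5$.

If $\nu=0$, the Cauchy–Schwarz inequality gives $|\tilde G_s(z)-G_s(z)|\le de^{B^2|z|^2}$. Also $|M|,|\tilde M|,|G|\le Ce^{C|z|^2}$. By (4) and Lemma 3(a), $|D(\theta z)|\preceq d$ for $|z|\le\sqrt k$. Cauchy's estimates give $\|D\|_m\preceq b^md\preceq\varepsilon$.

If $\nu=1$, then $|M(iy)|,|\tilde M(iy)|\ge1/2$ for $|y|\le1/B$. With $\lambda=|\theta|/B\in[1/(Bb),1]$, (4) gives
$$\int_{-1}^1|D(i\lambda x)|^2dx\le Cd^2.$$
On this segment, $D$ differs from its Taylor polynomial of degree $2m$ by at most $\|D\|(\lambda/\sqrt k)^{2m}$. By the Legendre expansion, the coefficients of a polynomial of degree $2m$ are at most $C^m$ times its $L^2[-1,1]$ norm. Therefore
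$$\|D\|_m\preceq(\sqrt k/\lambda)^m\{d+(\lambda/\sqrt k)^{2m}\}\preceq\varepsilon.$$

**Step 2.** We show that $\gamma\le Cb/\sqrt k$.

For a small constant $c\le1$ and large $K$, we have $|D(u)|\le\|D\|_m+c^m\|D\|\le e^{-k}$ on $|u|\le c\sqrt k$. Put $R=c\sqrt k/2$, so that $R\ge30$ and $|D|\le e^{-4R^2}$ on $|u|\le2R$.

The identity $1-\Phi(x+u)=\phi(u)\int_x^\infty e^{-uy-y^2/2}dy$ gives, for $\operatorname{Re}u\ge-1$,
$$\begin{aligned}|A-H|&\le C|\phi(u)|e^{Cb|\operatorname{Re}u|},\\ |\tilde A-\tilde H|&\le C|\phi(\beta u)|e^{Cb|\operatorname{Re}u|}\quad\text{if }\beta\ge0,\\ |\tilde H|&\le C|\phi(\beta u)|e^{Cb|\operatorname{Re}u|}\quad\text{if }\beta\le0.\end{aligned}\tag{6}$$
Let $L=\det(A,\tilde H)=D+\det(A-H,\tilde H)$. Then $L(0)=\operatorname{cov}(S,T)+O(d)$, so $|L(0)|\ge1/(3B)$. By (6),
$$|L|\le e^{Cbr}|\phi(u)|\quad\text{on }\mathbb D_r,\qquad1\le r\le R.\tag{7}$$

*Case $\beta\le0$.* By (6) and the bound on $D$, the function $h=L/\phi(\beta u)$ is at most $e^{CbR-R^2/4}$ in modulus on $\mathbb D_R$. It satisfies the hypotheses of Lemma 3(b), so $R\le Cb$.

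*Case $0<\beta\le1/10$.* We have $|L(u)|\le Ce^{Cb|u|+|u|^2/200}$ everywhere. Apply the three circles theorem with centre $R$ and radii $R/4,R,4R$. With (7), it gives $|L(0)|^2\le e^{CbR-R^2/4+R^2/8}$, so again $R\le Cb$.

In these two cases the claim follows from $\gamma\le2$.

*Case $\beta>1/10$.* Since $U=L+\det(A,\tilde A-\tilde H)$, we have $|U|\le e^{CbR-R^2/400}$ on $\mathbb D_R$. By (5) and the three circles theorem with radii $R/4,2R,16R$,
$$|U|\le e^{CbR-R^2/800}\quad\text{on }|u-R|\le2R.$$
For $r=R/30$, this implies $|U|\le e^{CbR}|\phi(u)|$ on $\mathbb D_r$. By (7), $h=(U-L)/\phi(\beta u)$ is therefore at most $e^{CbR-(1-\beta^2)r^2/4}$ in modulus there. Since $|U(0)|\le d$, (6) shows that Lemma 3(b) applies to $h$. It gives $\gamma\le1-\beta^2\le Cb/R$.

**Step 3.** We bound $v$ and then compare the two selection mechanisms.

By Step 2, $\lambda_1=\max(b/\sqrt k,\sqrt\gamma)\le1/2$ for large $K$. By (5), $|v|\preceq1$ on $|u|=\sqrt k/\lambda_1$. The Taylor polynomial $v_k$ of degree $k$ thus satisfies $\|v-v_k\|\preceq\lambda_1^k$. Applying Lemma 2 to $v_k$ and using Step 1,
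$$\|v\|\preceq\|D\|_m+\lambda_1^k\preceq\varepsilon+\gamma^{k/2}.$$

Let the subscript $+$ denote the sum of the two components. Put $J=\det(A,Q)$ and $\Xi=A_+\tilde Q_+-\tilde A_+Q_+$. Expanding $\tilde A,\tilde Q$ in the basis $A,Q$ verifies that
$$J\Xi=VA_+Q_+-UQ_+^2-WA_+^2.$$
Since $J(0)=\operatorname{cov}(S,T)/\phi(0)$, Lemma 3(a) gives
$$|\Xi(u)|\preceq\varepsilon+\gamma^{k/2}\quad\text{for }|u|\le\sqrt k/2.\tag{8}$$
With $\Pi=H_+/A_+$ and $\tilde\Pi=\tilde H_+/\tilde A_+$, we also have
$$\tilde\Pi-\Pi=\phi\,\Xi/(A_+\tilde A_+).\tag{9}$$

**Step 4.** We show that $\gamma^{k/2}\preceq\varepsilon$.

Suppose $\gamma>0$. For large $K$, Step 2 and (8) give $\gamma\le1$ and $|\Xi|\le e^{-k}$ on $|u|\le1$. Put $x=(2B+1)/\gamma$. At real arguments, $\Pi$ and $\tilde\Pi$ are weighted averages of values of $\Phi$. Hence
$$\tilde\Pi(-x)-\Pi(-x)\ge\Phi(-x+B+1)-\Phi(-x+B)\ge\phi(x).$$
By (9), $|\Xi(-x)|\ge e^{-2Bbx}$. On the other hand, (5) and the three circles theorem with radii $1,x,ex$ give
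$$\log|\Xi(-x)|\le-k/(1+\log x)+Cbx.$$
Thus $k\le Cbx(1+\log x)$. Considering $x\ge k$ and $x<k$ separately gives
$$\gamma\le Cb(\log k)/k\le C(b^2+\log^2k)/k,$$
as required.

**Step 5.** On $|u|\le c/b$, both $|A_+|$ and $|\tilde A_+|$ exceed $1/2$. By (8), (9), Step 4 and Cauchy's estimate, $|\tilde\Pi'(0)-\Pi'(0)|\preceq\varepsilon$. Direct differentiation gives
$$\theta\Pi'(0)=E(TY)-\tau E(T),\qquad \theta\tilde\Pi'(0)=\tilde E(TY)-\tilde\tau\tilde E(T).$$
The expectations of $T$ and $TY$ differ between the processes by $O(d)$, and $E(T)\ge\Phi(-B)$. Hence $|\tau-\tilde\tau|\preceq\varepsilon$. ∎

### 5.3 A general lower bound

Let $\mathcal M$ be the set of Laplace transforms $\int e^{zx}d\mu(x)$ of real signed measures on $[-1,1]$ with total variation at most one.

**Lemma 4.** For each $\vartheta\in(0,1]$, there are $B_0,c>0$ with the following property for $B\ge B_0$ and $0<t\le1$. Let $U,V,W\in\mathcal M$, and suppose that
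$$\Psi(z)=U(z)\Phi(tz)^2+V(z)\Phi(tz)\phi(tz)+W(z)\phi(tz)^2$$
is $O(z^m)$ at zero for some $m\ge1$, with $|\Psi(z)|\le\Lambda e^{|z|+3t^2|z|^2}$ everywhere. Put $h=\max(t,m^{-1/2})$. If
$$\sqrt n\,\Lambda(\vartheta hm^{-\nu/2})^m\le c,\tag{10}$$
then $\mathcal R_\nu(n,t)\ge c\,|(U,V,W)(0)|$. The same bound holds for the maximal expected length of valid intervals, with a constant depending also on $\alpha$.

**Proof.** Here $\Phi$ and $\phi$ are evaluated at $tz$. Let $Q(z)=\int_0^1e^{-tzx-x^2/2}dx$, so that $Q\in\mathcal M$ and $\Phi(1+tz)=\Phi+Q\phi$. We first treat the values $(\mathsf f,\mathsf g)$ of the nuisance functions as latent variables.

**Step 1: two latent laws.** Under the first law, given $S=s$, let $\mathsf f$ be uniform on $[-4,4]$, with Laplace transform $A$. Let $\mathsf g$ be an independent Bernoulli$(a_s)$ variable, where $a_0=1/3$ and $a_1=2/3$.

Put $\psi(z)=\int_{-1}^1\operatorname{sign}(x)e^{zx}dx$, so $\psi(0)=0$ and $\psi'(0)=1$. For a small absolute constant $\delta$, define $p_s,r_s$ by
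$$p_0=0,\quad p_1=\delta\psi Q^2U,\quad r_1-r_0+a_0p_1=\delta\psi QV,\quad a_0r_1-a_1r_0=\delta\psi W.\tag{11}$$
These are Laplace transforms of functions on $[-4,4]$ that have integral zero and are bounded by $C\delta$. Add the function with transform $r_s$ to the density on $\{\mathsf g=1\}$, and the one with transform $p_s-r_s$ to the density on $\{\mathsf g=0\}$. The original densities are at least $1/24$, so this defines a second probability law.

Under the two laws, $E\{e^{z\mathsf f}\Phi(\mathsf g+tz)\mid S=s\}$ equals
$$H_s=A(\Phi+a_sQ\phi),\qquad \tilde H_s=H_s+p_s\Phi+r_sQ\phi.$$
By (11),
$$\det(H,\tilde H)=\delta A\psi Q^2\Psi.\tag{12}$$
With $T=I(\mathsf g+\eta>0)$, both laws give the same treatment probabilities $\pi_s=H_s(0)\ge1/2$, and $\pi_1-\pi_0$ is a positive absolute constant.

**Step 2: the errors.** Let $\zeta$ and $\tilde\zeta$ have the distribution of $\mathsf f+t\eta$ given $S=0,T=1$ under the first and second law, respectively. Let $N$ be a centred variable, specified below. Take $\zeta,\tilde\zeta,N$ independent of each other and of everything else, set $Y(0)=0$, and define
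$$Y(1)=\mathsf f+t\eta+\tilde\zeta+N\quad\text{(first law)},\qquad Y(1)=\mathsf f+t\eta+\zeta+N\quad\text{(second law)}.$$
The variables $\zeta,\tilde\zeta$ are uniformly sub-Gaussian. Moving their means into $\mathsf f$ gives the form in Assumption 1, with $\theta=t$.

The two laws of $(S,T,Y)$ agree except on $\{S=T=1\}$. There, the conditional Laplace transforms of $Y-N$ differ by
$$e^{t^2z^2}\det(H,\tilde H)/(\pi_0\pi_1).\tag{13}$$
With $w=\operatorname{pr}(S=1)$, the targets differ by
$$wp_1'(0)-r_0'(0)Q(0)\phi(0)/\pi_0.\tag{14}$$
Since (12) is $O(z^2)$, the number $r_1'(0)$ is a fixed linear combination of $p_1'(0)$ and $r_0'(0)$. By (11), so are $U(0)$, $V(0)$ and $W(0)$. For one of $w=1/3$ and $w=2/3$, the modulus of (14) is therefore at least $c|(U,V,W)(0)|$.

**Step 3: the divergence.** Let $\mu$ be the mean of $Y-N$ given $S=T=1$ under the first law. Let $\Omega(z)=\sum_{j\ge m}c_jz^j$ be $e^{-\mu z}$ times (13). Then $|\Omega(z)|\le C\Lambda e^{C(|z|+t^2|z|^2)}$. Cauchy's estimate on $|z|=\sqrt j/h$ gives
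$$|c_j|\le\Lambda(Ch/\sqrt j)^j,\qquad j\ge m.\tag{15}$$
Let $q,\tilde q$ be the two conditional densities of $Y-\mu$, and put $\chi^2=\int(\tilde q-q)^2/q$. Let $\kappa$ be a large constant.

If $\nu=0$, take $N\sim\mathcal N(0,\kappa^2)$. By Jensen's inequality, $q$ is at least a constant times the density $q_N$ of $N$. If $\varsigma$ is the signed measure with transform $\Omega$, then
$$\chi^2\le C\int\frac{(\tilde q-q)^2}{q_N}=C\iint e^{xx'/\kappa^2}d\varsigma(x)\,d\varsigma(x')=C\sum_{j\ge m}\frac{j!\,c_j^2}{\kappa^{2j}}.$$
The sub-Gaussian tails justify the interchanges for large $\kappa$.

If $\nu=1$, let $N/\kappa$ be the sum of a standard normal variable and an independent variable with density proportional to $\{\sin(y/6)/y\}^6$. Then $N$ has four finite moments, and its characteristic function vanishes outside $[-1/\kappa,1/\kappa]$. Moreover, $q(y)\ge c_\kappa/(1+y^6)$. Plancherel's identity and Cauchy's estimates for three derivatives give
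$$\chi^2\le C_\kappa\int(1+y^6)(\tilde q-q)^2dy\le C_\kappa\max_{|z|\le2/\kappa}|\Omega(z)|^2.$$

In both cases, take $\kappa$ to be a large multiple of $1/\vartheta$. Then (15) gives $\chi^2\le C_\vartheta\Lambda^2(\vartheta hm^{-\nu/2})^{2m}$. By (10) and Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation.

**Step 4: nuisance functions.** Given $S=s$, let $X$ be uniform on $n'$ points of the corresponding level set. At each point, draw the values of $(f,g)$ independently from the relevant latent law, including the shift in Step 2. This defines two priors on data generating processes.

Let $n'\to\infty$ with $n$ fixed. By the law of large numbers, $\tau$ and $\operatorname{cov}(S,T)$ converge in prior probability to their values in the latent model. For large $B_0$, the prior mass of $\mathcal P_\nu(t)$ thus tends to one.

The sampled covariates are distinct with probability at least $1-n^2/n'$. On that event, the data averaged over the prior follow the latent model, with $X$ uninformative given $S$. The two averaged laws are therefore within $1/2+o(1)$ in total variation. Le Cam's two-point argument and (14) give the risk bound.

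Under the first averaged law, a valid interval comes within $o(1)$ of both limiting targets with probability at least $1/2-2\alpha-o(1)$. This gives the bound on length. ∎

### 5.4 Proofs of Theorems 2 and 3

If $k\sim x\ell_n$, then $k^k=n^{x+o(1)}$, $t_n^{-k}=n^{ax+o(1)}$ and $C^k=n^{o(1)}$.

**Upper bounds.** The two terms of (2) have orders
$$n^{-1/2+3x(a+\nu/2)+o(1)}\quad\text{and}\quad n^{-x(1/2-a)+o(1)}.$$
Taking $x=1/(1+4a+3\nu)$ gives the upper bounds in Theorem 2. For fixed $t$ and $\nu=0$, taking $x=2$ gives the upper bound in Theorem 3.

**A triple with high-order cancellation.** Let $k\ge2$. Counting dimensions gives a nonzero real triple $v=(U,V,W)$ of degree at most $k$ with $F_v=O(u^{3k+2})$. Write $v=v_0+v_1u+u^2\bar v$. Then
$$\|F_{\bar v}\|_{3k-1}\le\|F_{v_0+v_1u}\|\preceq|v_0|+|v_1|.$$
Lemma 2 with $l=k-2$ gives $\|v\|\preceq|v_0|+|v_1|$.

The derivative of $F_v$ is $F_{v^*}$, where
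$$v^*=(U',\ 2U+V'-uV,\ V+W'-2uW).$$
We have $\|v^*\|\preceq\|v\|$ and $|v_1|\le|v^*(0)|+2|v_0|$. Normalizing either $v$ or $v^*$ therefore gives a triple $v^\circ$ of degree at most $k+1$ with
$$\|v^\circ\|=1,\qquad |v^\circ(0)|\ge C_*^{-k},\qquad F_{v^\circ}=O(u^{3k}),$$
where $C_*\ge1$ is absolute.

Put $l=k+1$ and $\Sigma(z)=\{l\sinh(z/l)/z\}^l$. For $j\le l$, the function $(z/l)^j\Sigma(z)$ belongs to $\mathcal M$. Indeed, it is a product of $l$ transforms of measures of total variation one on $[-1/l,1/l]$.

Suppose $t^2k\ge1$ and set $\Lambda_k=(2t\sqrt k)^{-k-1}$. The components of $\Lambda_k\Sigma(z)v^\circ(tz)$ then belong to $\mathcal M$. Also $|\Sigma(z)|\le e^{|z|}$ and $|v^\circ(u)|\le e^{|u|^2}$. Lemma 4 applies with $m=3k$ and $h=t$, and shows that
$$\sqrt n\,\Lambda_k(\vartheta tk^{-\nu/2})^{3k}\le c\quad\Longrightarrow\quad\mathcal R_\nu(n,t)\ge cC_*^{-k}\Lambda_k.\tag{16}$$
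Fix $\vartheta=(eC_*)^{-1/3}$.

**Lower bounds.** For Theorem 2, take $k\sim x\ell_n$ with $x>1/(1+4a+3\nu)$. The condition in (16) holds for large $n$, and the resulting bound is $n^{-x(1/2-a)+o(1)}$. Now let $x$ decrease to $1/(1+4a+3\nu)$.

For Theorem 3, let $k$ be the least integer exceeding $t^{-2}$ with $\sqrt n\,\Lambda_k\vartheta^{3k}\le c$. Then $k\sim\ell_n$, and minimality gives $\sqrt n\,\Lambda_k\vartheta^{3k}\ge c'/\sqrt k$. By (16),
$$\mathcal R_0(n,t)\ge c''n^{-1/2}e^k/\sqrt k.\qquad∎$$

### 5.5 Proof of Theorem 4

For (b), take $k=\lceil\ell_n/10\rceil$ in (2). The first term is at most $n^{-1/5+o(1)}$. The second is at most $e^{-k}$ once $t^2\ell_n$ exceeds a large constant.

For (a), let $m=\lceil2\ell_n\rceil$, so that we may assume $16t^2m\le1$. Recall that
$$\Phi(u)/\phi(u)=\int_0^\infty e^{ux-x^2/2}dx.$$
In the measure $e^{-x^2/2}dx$ on $(0,\infty)$, redistribute the mass at each $x>4\sqrt m$ over the nodes $i/\sqrt m$, $i=0,\dots,m$, using Lagrange interpolation weights. This preserves the moments up to order $m$. The absolute weights sum to at most
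$$(2x\sqrt m)^m/m!\le(2ex/\sqrt m)^m\le e^{x^2/4}.$$
The result is a signed measure $\mu$ on $[0,4\sqrt m]$ with total variation at most $\int_0^\infty e^{-x^2/4}dx<2$.

Take $U=0$, $V=1/2$ and $W(z)=-\frac12\int e^{tzx}d\mu(x)$. These belong to $\mathcal M$, and $\Psi=O(z^m)$. Lemma 4 applies with $\Lambda=2$ and $h=m^{-1/2}$, because $\sqrt n\,m^{-m/2}\to0$. Since $V(0)=1/2$, it gives $\mathcal R_\nu(n,t)\ge c$. ∎

### 5.6 Other parameters of interest

Replacing $(T,g,\eta)$ by $(1-T,-g,-\eta)$ gives the same results for $E(Y(0))$ under the corresponding assumptions. The upper bounds therefore extend to the average causal effect when both arms are confounded, with intervals combined by Bonferroni's inequality. They also extend to
$$E(Y(1)\mid T=0)=\{\tau-E(TY)\}/\operatorname{pr}(T=0).$$
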